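\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learn Everything or Climb Step by Step:\\ Lower Bounds for Equilibria\\ in Combinatorial Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization over a combinatorial domain often settles for an \emph{equilibrium}, a design that no change of a single variable improves by more than $\epsilon$. \citet{bal} showed that their algorithm \textsc{GameOpt} finds one under a Gaussian process (GP) prior. Their bound is proportional to the maximum information gain, which also governs \emph{global} optimization. We show that at low noise, and for the worst kernel, this dependence is optimal up to polylogarithmic factors. For every large $D$ and every $\epsilon\le 1/\mathrm{polylog}\,D$, we construct a zero-mean GP prior of rank at most $D$ and variance at most one on $O(\log^{12}D)$ binary variables. Under it, every algorithm needs either $D/\mathrm{polylog}\,D$ evaluations or $1/(\epsilon\,\mathrm{polylog}\,D)$ adaptive rounds, even if it knows the prior and observes no noise. Without noise, the first bound is nearly attained by learning the whole function and the second by playing best responses. In particular, there is a GP on $\{0,1\}^n$ whose local optima take $2^{\Omega(n^{1/12})}$ evaluations to find. This also holds for an RBF kernel on a suitably designed embedding. The construction is a proof of sequential work whose verification is linear in a family of Gaussian variables.
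\end{abstract}

\section{Introduction}

In protein design and similar problems, one optimizes an expensive black-box function of many categorical variables. Bayesian optimization (BO) places a Gaussian process (GP) prior on this function and uses the posterior to choose experiments. As the global optimum is usually out of reach, \citet{bal} treat the variables as players with a common payoff and ask for an approximate Nash equilibrium. Their algorithm \textsc{GameOpt} finds one after a number of evaluations proportional to the maximum information gain $\gamma_T$ of the kernel.

The same number of evaluations would suffice for global optimization \citep{srinivas}. For a kernel of rank $D$, the information gain is typically about $D$, so the guarantee pays for learning the entire function. There are reasons to hope that an equilibrium costs much less. A local optimum of an arbitrary function on the hypercube can be found after seeing about the square root of the number of its values \citep{aldous}. The known hard instances hide a long path, and their distribution is far from Gaussian. For smooth stationary priors on continuous domains, local BO converges at rates polynomial in the dimension \citep{wu}. One could therefore conjecture that equilibria are cheap under \emph{every} Gaussian prior.

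We show that this conjecture is false. Without noise there are two elementary strategies. One evaluates $D$ points that determine the function. The other climbs by best responses for about $1/\epsilon$ rounds. We construct a prior under which every algorithm pays nearly the full price of one of them.

\paragraph{Contributions} All lower bounds below hold for specially constructed kernels. They apply to all algorithms and all noise levels, including zero.
\begin{itemize}[leftmargin=*]
\item We construct a zero-mean GP prior of rank at most $D$ on $O(\log^{12}D)$ binary variables for which an $\epsilon$-approximate equilibrium requires \textbf{nearly $D$ evaluations or nearly $1/\epsilon$ rounds} (Theorem~\ref{thm:main}). Here ``nearly'' hides powers of $\log D$.
\item We deduce that the \textbf{linear dependence on $\gamma_T$} in the guarantee of \textsc{GameOpt} cannot be improved by any algorithm when the noise level is of order $\epsilon$ (Corollary~\ref{cor:gamma}). We also obtain a \textbf{$2^{\Omega(n^{1/12})}$ lower bound} for local optimization of a GP on $\{0,1\}^n$ (Corollary~\ref{cor:exp}). To our knowledge, no superpolynomial bound on the number of evaluations has been published for this problem.
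\item For noise-free evaluations and polylogarithmically many players, we determine the worst-case number of rounds with \textbf{batch size $B$}. It is $\min\{D/B,1/\epsilon\}$ up to polylogarithmic factors, for $n<B\le D$ (Corollary~\ref{cor:batch}). We also transfer the evaluation bound, at a smaller accuracy, to an \textbf{RBF kernel on an embedding} (Corollary~\ref{cor:rbf}).
\end{itemize}

\section{Problem Statement and Background}\label{sec:background}

\paragraph{Problem statement} There are $n$ players with $d\ge2$ actions each, and the domain is $\mathcal X=[d]^n$. Two joint actions are \emph{neighbors} if they differ for exactly one player. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$.

\begin{definition}[$\epsilon$-equilibrium]
A joint action $x$ is an $\epsilon$-equilibrium of $f$ if $f(x')\le f(x)+\epsilon$ for every neighbor $x'$ of $x$.
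\end{definition}

A \emph{$(Q,T)$-algorithm} makes at most $Q$ evaluations in at most $T$ rounds and then outputs a joint action. The points of each round are chosen using only the answers of earlier rounds. The algorithm may be randomized, knows the prior, and has unlimited computing power.

\paragraph{Gaussian processes} We assume $f\sim\mathcal{GP}(0,k)$, and every kernel in this paper satisfies $k(x,x)\le1$. The \emph{rank} of $k$ is the rank of the matrix $(k(x,x'))_{x,x'\in\mathcal X}$. It is at most $D$ exactly when $f$ can be written as $f(x)=\ip{\phi(x)}{\xi}$ with $\xi\sim\mathcal N(0,I_D)$. For $\sigma>0$, the maximum information gain is
\[
\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}(k(x_s,x_t))_{s,t\le T}\big).
\]
If the rank is at most $D$, then $\gamma_T\le\frac D2\log(1+T/\sigma^2)$.

\paragraph{Upper bounds} Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before evaluation $t$. With batch size one and width $\beta$, \textsc{GameOpt} evaluates an exact equilibrium $x_t$ of $\mu_t+\beta\sigma_t$. At the end it returns the $x_t$ with the smallest $\sigma_t(x_t)$. \citet[Theorem~4.2]{bal} treat $\sigma$ as a constant and show that of order $n\gamma_T/\epsilon^2$ iterations suffice, up to logarithms. Part (i) below is their argument with the noise level made explicit by a standard counting step (cf.\ \citealp[Chapter~19]{ls}). The other two parts are folklore. Proofs are in Appendix~\ref{app:rest}.

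\begin{proposition}\label{prop:upper}
Let $\epsilon>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma>0$ and $\beta^2=2\log(Td^n/\delta)$, then \textsc{GameOpt} returns an $\epsilon$-equilibrium with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:upper}
T\ \ge\ 2\gamma_T\,\big(1+4\beta^2\sigma^2/\epsilon^2\big).
\end{equation}
\item If $\sigma=0$ and $k$ has rank at most $D$, then $D$ evaluations chosen in advance determine $f$.
\item If $\sigma=0$, best responses find an $\epsilon$-equilibrium with probability at least $1-\delta$ within $1+2\sqrt{2\log(d^n/\delta)}/\epsilon$ rounds of $n(d-1)+1$ evaluations.
\end{enumerate}
\end{proposition}

\section{The Hard Prior}\label{sec:construction}

The objective rewards progress in labelling a complete binary tree of height $L$. The correct label of an internal node is, up to a global sign, the sign pattern of a Gaussian vector. The index of that vector contains the labels of the node's children and of all left siblings on its way to the root. Correct labels must therefore be computed one after another. A joint action is too short to store them all, so it stores a sample of paths through each finished subtree.

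The obstacle is that $f(x)$ has to be \emph{linear} in the Gaussian variables. It cannot test a label and reject it. It can only add the correlation between the label and its vector, and subtract a charge. We set the charge slightly below the correlation of a correct label. Every unfinished labelling, honest or not, can then be continued at a profit, unless the Gaussian vectors involved are atypical. A finished labelling can be thrown away, and this too is profitable unless its score is nearly that of a correct one.

The construction has integer parameters $5\le L\le\Lambda$. Put
\begin{equation}\label{eq:params}
\nu=\sqrt{2/\pi},\qquad \eta=10^{-3}\Lambda^{-2},\qquad m=10^8\Lambda^5,\qquad r=4m^2\Lambda^2,\qquad \kappa=\frac{\eta^2}{3mr}.
\end{equation}
The number $\nu\in(0.79,0.8)$ is the mean absolute value of a standard Gaussian.

\subsection{Certificates with a linear score}

\paragraph{Positions and addresses} A \emph{label} is an element of $\mathcal Y=\{\pm1\}^m$. A \emph{position} of height $h\in\{0,\dots,L\}$ is a word $p$ of length $L-h$ over the alphabet $\mathcal Y\cup\{*\}$. The root is the empty word $\varnothing$. The letter $*$ stands for a step to the left. A letter $a\in\mathcal Y$ stands for a step to the right, past a left sibling labelled $a$.

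An \emph{address} is a triple $j=(p,a,b)$, where $p$ has height at least one and $a,b\in\mathcal Y$. Its two children are the labelled positions
\[
j^{-1}=(p*,\,a),\qquad j^{+1}=(pa,\,b),
\]
which we abbreviate as $j^-$ and $j^+$. A label \emph{occurs in} $j$ if it is $a$, $b$ or a letter of $p$. There is one further address $\star$, in which no label occurs. The total number of addresses is at most $(2^m+1)^L4^m\le2^{2m\Lambda}$.

Each address $j$ carries a centered Gaussian vector $g_j\in\mathbb R^m$. For now, the reader may think of these as independent and standard. In the proof we take $g_j=\Phi_j\xi$ with $\xi\sim\mathcal N(0,I_D)$ and suitable fixed matrices $\Phi_j$.

\paragraph{Certificates} An \emph{opening} of height $h$ is any sequence of $h$ triples $(z,a,b)\in\{\pm1\}\times\mathcal Y^2$. Take a position $p$ of the same height, a label $y$ and an index $i\in[m]$. The score of the empty opening is zero. The score of the opening that consists of $(z,a,b)$ followed by $\pi$ is
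\begin{equation}\label{eq:score}
S_i\big(p,y;(z,a,b)\pi\big)=\frac{z\ip{y}{g_j}}{m}+S_i\big(j^{y_i};\pi\big),\qquad j=(p,a,b).
\end{equation}
Thus opening $i$ always descends in the direction given by coordinate $i$ of the current label. A \emph{certificate} of height $h$ is a tuple $\Gamma=(y,\pi_1,\dots,\pi_m)$ of a label and $m$ openings of height $h$. We impose no consistency conditions on the openings. The score of $\Gamma$ at $p$ is
\[
S(p,\Gamma)=\frac1m\sum_{i=1}^mS_i(p,y;\pi_i).
\]
For fixed $p$ and $\Gamma$, this is a linear function of at most $mh$ of the vectors $g_j$.

\paragraph{Merging} Let $\Gamma^-=(a,\pi^-_1,\dots,\pi_m^-)$ and $\Gamma^+=(b,\pi^+_1,\dots,\pi^+_m)$ have height $h-1$. For $v\in\mathcal Y$ and $z\in\{\pm1\}$, let $\Gamma_{v,z}$ be the certificate of height $h$ whose label is $zv$ and whose $i$th opening is $(z,a,b)\pi_i^{zv_i}$. Each old opening survives for exactly one of the two values of $z$. Hence, for every position $p$ of height $h$,
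\begin{equation}\label{eq:merge}
\frac12\sum_{z=\pm1}S(p,\Gamma_{v,z})=\frac{\ip{v}{g_{(p,a,b)}}}{m}+\frac{S(p*,\Gamma^-)+S(pa,\Gamma^+)}{2}.
\end{equation}
This identity holds for arbitrary certificates. It is the reason for the sign $z$: nobody can create a spurious equilibrium by placing all the good openings among those that a merge would discard.

\subsection{A potential on stacks of certificates}

A \emph{stack} is a sequence $s=(\Gamma_1,\dots,\Gamma_\ell)$ of $\ell\ge0$ certificates whose heights satisfy
\[
h_1>h_2>\dots>h_{\ell-1}\ge h_\ell,\qquad \textstyle\sum_l2^{h_l}\le2^L.
\]
The position $p_l$ of $\Gamma_l$ is the following word of length $L-h_l$. For each $l'<l$, its letter number $L-h_{l'}$ is the label of $\Gamma_{l'}$. All its other letters are $*$. For a real number $A$, define the potential
\begin{equation}\label{eq:F}
F(s,A)=\sum_{l=1}^{\ell}2^{h_l}\Big(S(p_l,\Gamma_l)-Ah_l+10\eta A(h_l+1)\Big).
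\end{equation}
For $v\in\mathcal Y$ and $z\in\{\pm1\}$, we define a stack $\mathrm{next}(s,v,z)$ and an address $j(s)$.
\begin{description}
\item[Merge.] Suppose $\ell\ge2$ and $h_{\ell-1}=h_\ell$. If $a,b$ are the labels of the last two certificates, then $p_{\ell-1}=p*$ and $p_\ell=pa$ for some $p$. Replace these two certificates by their merge $\Gamma_{v,z}$, which gets position $p$. Put $j(s)=(p,a,b)$.
\item[Reset.] Suppose $\ell=1$ and $h_1=L$. We call such a stack \emph{final}. The next stack is empty, and $j(s)=\star$.
\item[Push.] In all other cases the heights are distinct and less than $L$. Append the certificate of height zero with label $v$, and put $j(s)=\star$.
\end{description}
In each case the result is a stack, and the certificates that are kept retain their positions.

\subsection{From stacks to binary players}

A stack has at most $L+1$ certificates of at most $m+mL(2m+1)$ bits each. So there is an injective encoding of stacks by $r$ bits. Strings that are not codewords are decoded as the empty stack. The game has $n_0=4r+2m+2=O(\Lambda^{12})$ binary players, and a joint action is a tuple
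\[
x=(R_0,R_1,R_2,R_3,\,u,\,v,\,w).
\]
Here $R_0,\dots,R_3\in\{0,1\}^r$ are registers and $v,w\in\mathcal Y$. The pointer $u\in\mathbb Z_4$ is stored in a two-bit Gray code, so that single players can change it to $u+1$ and to $u-1$. The stack $s$ of $x$ is the one decoded from $R_u$. Let
\[
A=\frac{\ip{w}{g_\star}}{m},\qquad \Delta=\sum_{z=\pm1}\mathrm{dist}\big(R_{u+z},\ \text{code of }\mathrm{next}(s,v,z)\big)\in[0,2r],
\]
where $\mathrm{dist}$ is the Hamming distance. The objective is
\begin{equation}\label{eq:H}
H(x)=F(s,A)+(2^LL+2)A+\eta\,\frac{\ip{v}{g_{j(s)}}}{m}-\kappa A\Delta,\qquad f(x)=\frac{H(x)}{4\Lambda2^L}.
\end{equation}
The second term pushes $A$ to about $\nu$, which lets a zero-mean process imitate a constant. The third pushes $v$ towards the next correct label. The fourth copies the two successors of $s$ into the adjacent registers, after which one move of the pointer advances the stack.

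For fixed $x$, the value $H(x)$ is a linear function of the vectors $g_j$. It involves at most $mL(L+1)+2\le2m\Lambda^2$ addresses, and these are determined by $x$ alone. In particular, $f$ is a zero-mean GP.

\subsection{Related work}

The query complexity of local search on $\{0,1\}^n$ is $2^{n/2}$ up to polynomial factors \citep{aldous,aaronson,zhang}. Trade-offs between queries and rounds are studied by \citet{bl} and \citet{bpp}. These lower bounds use non-Gaussian distributions, so they do not limit guarantees that hold with high probability under a GP prior. On the hypercube they also reach only the square root of the dimension of the function space. Our bound is nearly linear in that dimension, although each point has only polylogarithmically many neighbors.

Lower bounds for kernel bandits \citep{sbc,ma} concern regret against the global optimum for worst-case functions of bounded RKHS norm. For local BO on continuous domains, \citet{wu} and \citet{vonrohr} prove convergence rates for smooth stationary kernels.

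The closest earlier work is that of \citet{bg}. They prove that local search is hard, and hard to parallelize, relative to a random oracle. We take from them the idea of building a landscape from a proof of sequential work \citep{mmv}. The tree whose labels depend on left siblings is due to \citet{cp}. Merging two proofs by keeping a hash-selected half of their paths is due to \citet{dlm}. The register gadget follows the reduction to single bit flips of \citet{jpy}. The objective of \citet{bg} runs a verifier and is a nonlinear function of the oracle, so it does not give a GP. The new ingredients here are the linear score \eqref{eq:score}, the merge identity \eqref{eq:merge}, a soundness proof for labels that may be partly wrong, and the reduction of the rank to nearly the number of evaluations.

\section{Sample-Complexity Lower Bounds}

We now state the main result. Throughout, $\Lambda=\lceil\log_2D\rceil$.

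\begin{theorem}[Evaluations or rounds]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $D\ge2$ and $Q\ge T\ge1$ be integers, let $\epsilon\ge0$, and suppose that
\[
Q\le\frac{D}{C\Lambda^{18}},\qquad \epsilon\,T\le\frac1{C\Lambda^{22}},\qquad n\ge C\Lambda^{12},\qquad d\ge2.
\]
Then there is a kernel $k$ on $[d]^n$, of rank at most $D$ and with $k(x,x)\le1$, such that for $f\sim\mathcal{GP}(0,k)$ and any noise level $\sigma\ge0$, every $(Q,T)$-algorithm outputs an $\epsilon$-equilibrium with probability at most $1/D$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $Q$ and $T$ as large as allowed gives a single prior under which an algorithm must exceed one of the two budgets. For $\sigma=0$, Proposition~\ref{prop:upper}(ii) shows that the budget $Q$ is optimal up to a power of $\Lambda$. Part (iii) shows the same for $T$ when $n$ and $d$ are polylogarithmic in $D$.

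The first consequence concerns the guarantee \eqref{eq:upper}. All corollaries are proved in Appendix~\ref{app:rest}, and $C$ always denotes the constant of Theorem~\ref{thm:main}.

\begin{corollary}[\textsc{GameOpt} is nearly optimal at low noise]\label{cor:gamma}
Let $D$ be large, $n=\lceil C\Lambda^{12}\rceil$, $d=2$ and $\epsilon=\sigma=1/(D\Lambda^4)$. There is a kernel, with $\gamma_t=O(D\Lambda)$ for all $t\le D^2$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textsc{GameOpt} finds an $\epsilon$-equilibrium with probability at least $1-1/D$ using $O(D\Lambda^{13})$ evaluations.
\item Every algorithm with at most $D/(C\Lambda^{18})$ evaluations succeeds with probability at most $1/D$.
\end{enumerate}
Consequently, fix any $K$ and any $a,a'\ge0$ with $a+a'<1$. No algorithm is guaranteed, for all kernels, to find an $\epsilon$-equilibrium with probability $1/2$ from $T$ evaluations whenever
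\[
T\ \ge\ \big(nd\log(T/\epsilon)\big)^K\,\gamma_T^{\,a}\,\epsilon^{-a'}\,\big(1+\sigma^2/\epsilon^2\big).
\]
\end{corollary}

The second consequence expresses the bound in terms of the number of players.

\begin{corollary}[Stretched-exponential hardness]\label{cor:exp}
There is a constant $c>0$ such that for every large $n$ there is a zero-mean GP on $\{0,1\}^n$ with the following property. Every algorithm with at most $2^{cn^{1/12}}$ noise-free evaluations finds a local maximum with probability at most $2^{-cn^{1/12}}$.
\end{corollary}

\section{Application to Batches and Embedding Kernels}

In their protein experiments, \citet{bal} evaluate designs in batches and use an RBF kernel on a sequence embedding. We consider these two features in turn.

\subsection{Batch size}

In a laboratory, rounds often cost more than evaluations. The next result shows that larger batches save at most a polylogarithmic factor over best responses, until they are large enough to learn the whole function in fewer rounds.

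\begin{corollary}\label{cor:batch}
Let $n=\lceil C\Lambda^{12}\rceil$, $d=2$, $\sigma=0$, $0<\epsilon\le1$ and $n<B\le D$. Let $T^\star$ be the least $T\ge1$ such that, for every kernel of rank at most $D$, some algorithm with $T$ rounds of $B$ evaluations finds an $\epsilon$-equilibrium with probability at least $2/3$. Then
\[
\Omega(\Lambda^{-22})\cdot\min\{D/B,\,1/\epsilon\}\ \le\ T^\star\ \le\ O(\Lambda^{6})\cdot\min\{D/B,\,1/\epsilon\}.
\]
\end{corollary}

\subsection{RBF kernels on embeddings}

A smooth stationary kernel does not remove the difficulty if nothing is assumed about the embedding to which it is applied.

\begin{corollary}\label{cor:rbf}
Let $D$ be large and $n=\lceil C\Lambda^{12}\rceil$. There is an embedding $\psi:\{0,1\}^n\to\mathbb R^D$ such that, under the zero-mean GP with kernel $\exp(-\|\psi(x)-\psi(x')\|^2/2)$, every algorithm with at most $D/(C\Lambda^{18})$ evaluations finds a $D^{-3}$-equilibrium with probability at most $2/D$.
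\end{corollary}

\subsection{Further discussion and limitations}

\paragraph{Choice of kernel.} Our kernels and embeddings are designed to be hard. The results limit guarantees that cover all kernels, as that of \citet{bal} does. They say nothing about a particular protein embedding.

\paragraph{Large noise.} Theorem~\ref{thm:main} holds for every $\sigma$, but it matches \eqref{eq:upper} only when $\sigma$ is at most about $\epsilon$ and $\epsilon$ is at most about $1/D$. We do not claim that the product $\gamma_T\sigma^2/\epsilon^2$ is necessary when $\sigma\gg\epsilon$.

\paragraph{Exponents.} The constants and the powers of $\Lambda$ are large, so the results are asymptotic. We do not claim that the exponent $1/12$ is sharp.

\section{Conclusions}

Asking for an equilibrium makes the acquisition step of combinatorial BO more manageable. For the worst Gaussian prior of a given rank, at low noise and high accuracy, it saves at most a polylogarithmic factor in evaluations over learning the whole objective. In this regime, a substantially better guarantee than that of \textsc{GameOpt} must use properties of the kernel beyond its variance, rank and information gain.

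\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We give the algorithm direct access to the Gaussian vectors. A \emph{prober} is a deterministic procedure that works in rounds. In each round it names some new addresses, as a function of the vectors received in earlier rounds, and receives their vectors. These addresses are then \emph{revealed}.

We first show that a prober with few rounds cannot assemble a good root certificate from independent vectors. Then we pass to low rank. Finally, we show that without such a certificate there is a profitable deviation.

Two standard facts are used. The first is Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $\exp(-t^2/(2\lambda^2))$. The second is Theorem~II.13 of \citet{ds}: if $M\le D$ and an $M\times D$ matrix has independent $\mathcal N(0,1/D)$ entries, then with probability at least $1-2\exp(-Dt^2/2)$ all its $M$ singular values are within $\sqrt{M/D}+t$ of $1$.

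\subsection{Good certificates need many rounds}

\begin{lemma}\label{lem:sound}
Suppose that a prober reveals at most $q\le2^\Lambda$ addresses in at most $2^{L-4}$ rounds, and that the vectors it receives are independent $\mathcal N(0,I_m)$. With probability at least $1-4^{-\Lambda}$:
\begin{enumerate}[label=(\alph*)]
\item every revealed $j$ satisfies $\big|\|g_j\|_1/m-\nu\big|\le\eta$;
\item every certificate $\Gamma$ of height $L$ whose score at the root involves only revealed addresses satisfies
\[
S(\varnothing,\Gamma)\le L(\nu+\eta)-\frac1{32\Lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=1/(4\Lambda)$ and $\alpha=\tau/4$. Say that a label $y$ \emph{fits} a revealed address $j$ if $|\ip{y}{g_j}|/m>0.6$. Define the \emph{cost}
\[
c(y,j)=\max\big\{0,\ \nu+\eta-|\ip{y}{g_j}|/m\big\}.
\]
A prober can change a few coordinates of a correct label at a small cost, and so steer openings away from subtrees that it has not computed. The following weights compare this cost with its benefit.

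For a set $\mathcal J$ of revealed addresses and $i\in[m]$, define $U_i^{\mathcal J}(p,y)\in[0,1]$ recursively. It equals $1$ if $p$ has height zero. Otherwise,
\[
U_i^{\mathcal J}(p,y)=\max\Big\{e^{-c(y,j)/\alpha}\,U_i^{\mathcal J}(j^{y_i})\ :\ j=(p,a,b)\in\mathcal J,\ y\text{ fits }j\Big\},
\]
where the empty maximum is zero. Write $U_i^{<t}$ when $\mathcal J$ consists of the addresses revealed before round $t$, and $U_i$ when it consists of all revealed addresses. For $j\ne\star$ revealed in round $t$, define $\delta_j\in[-\frac12,\frac12]^m$ by
\[
\delta_{j,i}=\tfrac12\big(U_i^{<t}(j^+)-U_i^{<t}(j^-)\big).
\]
This vector is determined before $g_j$ is received.

\emph{Step 1: a good event.} Consider the following conditions on the revealed addresses.
\begin{enumerate}[label=(E\arabic*)]
\item $\big|\|g_j\|_1/m-\nu\big|\le\eta$ for all $j$.
\item $\|g_j\pm g_{j'}\|_1/m\le1.2$ for all $j\ne j'$ and both signs.
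\item If $y$ occurs in an address of round $t$, then $y$ fits no address of round $t$ or later.
\item $\|{\pm g_j}+\tau\delta_j\|_1/m\le\nu+\tau^2/2+\eta$ for all $j\ne\star$ and both signs.
\end{enumerate}
The function $\|\cdot\|_1/m$ is $m^{-1/2}$-Lipschitz, and $\eta^2m/2=50\Lambda$. So each instance of (E1) fails with probability at most $2e^{-50\Lambda}$. The same bound holds for (E2), because $(g_j\pm g_{j'})/\sqrt2$ is standard and $\sqrt2(\nu+\eta)<1.2$. It holds for (E3), because $y$ is determined before $g_j$ is received, so that $\ip{y}{g_j}/m\sim\mathcal N(0,1/m)$.

For (E4), let $Z$ be a standard Gaussian. The function $t\mapsto\mathbb E|Z+t|$ is even and has second derivative at most $\nu<1$. Hence $\mathbb E|Z+t|\le\nu+t^2/2$, and concentration applies conditionally on the earlier rounds.

At most $L+1$ labels occur in an address, so there are at most $(L+5)q^2\le2\Lambda4^\Lambda$ instances in all. They hold simultaneously with probability at least $1-4^{-\Lambda}$. We assume this from now on. Part (a) is (E1).

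\emph{Step 2: consequences of the good event.} A label fits at most one revealed address. Indeed, if $y$ fit both $j$ and $j'$, then $|\ip{y}{g_j\pm g_{j'}}|/m>1.2$ for one of the signs, contrary to (E2).

Next, if $y$ occurs in an address of round at most $t$, then $U_i(p,y)=U_i^{<t}(p,y)$ for all $p$ and $i$. This follows by induction on the height of $p$. By (E3), any address $j$ that $y$ fits was revealed before round $t$. The labels of $j^-$ and $j^+$ occur in $j$, so the induction hypothesis applies to them. In particular, $\delta_{j,i}=\frac12(U_i(j^+)-U_i(j^-))$ for every revealed $j\neq\star$. Therefore, for every label $y$,
\begin{equation}\label{eq:split}
U_i(j^{y_i})=\tfrac12\big(U_i(j^-)+U_i(j^+)\big)+y_i\delta_{j,i}.
\end{equation}
Finally, (E4) gives $|\ip{y}{g_j}|/m+\tau\ip{y}{\delta_j}/m\le\nu+\eta+\tau^2/2$ for every label $y$. Hence
\begin{equation}\label{eq:steer}
\frac{\ip{y}{\delta_j}}{m}\le\frac\tau2+\frac{c(y,j)}{\tau}.
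\end{equation}

\emph{Step 3: the work behind a label is sequential.} Define a set $\mathcal T(p,y)$ of addresses as follows. It is empty if $y$ fits no revealed address with position $p$. Otherwise let $j=(p,a,b)$ be the unique such address, call it the \emph{top}, and put
\[
\mathcal T(p,y)=\{j\}\cup\mathcal T(j^-)\cup\mathcal T(j^+).
\]
We claim that the addresses of $\mathcal T(p,y)$ belong to distinct rounds, and that the top is the latest.

We use induction on the height. The tops of $\mathcal T(j^-)$ and $\mathcal T(j^+)$, if they exist, are fit by $a$ and $b$ respectively. These labels occur in $j$, so by (E3) both tops belong to rounds before that of $j$. Moreover, every address of $\mathcal T(j^+)$ has a position that begins with $pa$, so $a$ occurs in it. By (E3), its round is later than that of the top of $\mathcal T(j^-)$, and hence later than all rounds of $\mathcal T(j^-)$. This proves the claim. In particular,
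\begin{equation}\label{eq:size}
|\mathcal T(p,y)|\le2^{L-4}.
\end{equation}

\emph{Step 4: the average weight is small.} Let $\bar U=\frac1m\sum_iU_i$. We claim that for all $p$ of height $h\ge1$ and all $y$,
\begin{equation}\label{eq:ind}
\bar U(p,y)\le M:=\frac14+2^{1-h}|\mathcal T(p,y)|+\frac{h\tau}2.
\end{equation}
If $\mathcal T(p,y)$ is empty, then $\bar U(p,y)=0$. If it is nonempty and $h=1$, then $M\ge1$. In the remaining case, let $j$ be the top and $c=c(y,j)$. By \eqref{eq:split}, \eqref{eq:steer} and the induction hypothesis,
\[
\bar U(p,y)=e^{-c/\alpha}\Big(\frac{\bar U(j^-)+\bar U(j^+)}2+\frac{\ip{y}{\delta_j}}m\Big)\le e^{-c/\alpha}\Big(M+\frac c\tau\Big).
\]
Since $M\ge1/4=\alpha/\tau$, we have $M+c/\tau\le M(1+c/\alpha)\le Me^{c/\alpha}$. This proves \eqref{eq:ind}. With \eqref{eq:size} and $L\le\Lambda$, we get
\[
\bar U(\varnothing,y)\le\tfrac14+\tfrac18+\tfrac18=\tfrac12\qquad\text{for every label }y.
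\]

\emph{Step 5: from weights to scores.} Let $\Gamma=(y,\pi_1,\dots,\pi_m)$ be as in (b). The recursion \eqref{eq:score} for $\pi_i$ meets $L$ pairs of a label and an address. Let $c_i$ be the sum of their costs. By (E1), the truncation at zero in the definition of cost is inactive, so
\[
S_i(\varnothing,y;\pi_i)\le L(\nu+\eta)-c_i.
\]
If one of these labels does not fit its address, then $c_i\ge\nu-0.6\ge\alpha$. If they all fit, then $U_i(\varnothing,y)\ge e^{-c_i/\alpha}\ge1-c_i/\alpha$. In both cases $c_i\ge\alpha(1-U_i(\varnothing,y))$. Averaging over $i$ gives $\frac1m\sum_ic_i\ge\alpha/2=1/(32\Lambda)$, which proves (b).
\end{proof}

\subsection{Reducing the rank}

There are far more than $D$ addresses, so their vectors cannot be independent. The next lemma shows that they can be made to look independent to any prober that reveals few of them, even one that knows the matrices $\Phi_j$.

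\begin{lemma}\label{lem:rank}
Let $q\le2^\Lambda$ and $D\ge10^4m\Lambda^2\eta^{-2}(q+1)$. There are matrices $\Phi_j\in\mathbb R^{m\times D}$ with $\|\Phi_j\|^2\le2$ such that the vectors $g_j=\Phi_j\xi$, with $\xi\sim\mathcal N(0,I_D)$, have the following property. Let a prober reveal at most $q$ addresses $j_1,j_2,\dots$, listed in the order of their rounds. Then there are independent $\mathcal N(0,I_m)$ vectors $\tilde g_1,\tilde g_2,\dots$ such that:
\begin{enumerate}[label=(\alph*)]
\item $g_{j_t}$ is a deterministic function of $\tilde g_1,\dots,\tilde g_t$;
\item with probability at least $1-4^{-\Lambda}$, we have $\|g_{j_t}-\tilde g_t\|_1\le\eta m$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\eta/(8\sqrt\Lambda)$, so that $D\theta^2\ge144\,m\Lambda(q+1)$. For a set $\mathcal J$ of addresses, let $\Phi_{\mathcal J}$ be obtained by stacking the matrices $\Phi_j$ with $j\in\mathcal J$. We choose the matrices to satisfy the restricted isometry condition
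\begin{equation}\label{eq:rip}
\|\Phi_{\mathcal J}\Phi_{\mathcal J}^\top-I\|\le\theta\qquad\text{whenever }1\le|\mathcal J|\le q+1.
\end{equation}
To see that this is possible, draw all entries independently from $\mathcal N(0,1/D)$. We have $\sqrt{m(q+1)/D}\le\theta/6$. So for each $\mathcal J$, all singular values of $\Phi_{\mathcal J}$ are within $\theta/3$ of $1$, except with probability $2e^{-D\theta^2/72}\le2e^{-2m\Lambda(q+1)}$. There are at most $2^{2m\Lambda(q+1)}$ sets $\mathcal J$, so \eqref{eq:rip} holds with positive probability. Fix such matrices.

Order the addresses within each round by a fixed rule, and receive their vectors one at a time. Each $j_t$ is determined by the earlier vectors. Hence the conditional law of $\xi$ given the first $t$ vectors is given by the usual Gaussian formula for the set $\mathcal J=\{j_1,\dots,j_t\}$. For $j\notin\mathcal J$, write the conditional law of $g_j$ as $\mathcal N(\mu_j^t,\Sigma_j^t)$.

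The matrix $\Sigma_j^t$ is a Schur complement in the Gram matrix of $\mathcal J\cup\{j\}$. By \eqref{eq:rip}, its eigenvalues lie in $[1-\theta,1+\theta]$. Condition \eqref{eq:rip} also gives $\|\Phi_j\Phi_{\mathcal J}^\top\|\le\theta$, and so
\begin{equation}\label{eq:explained}
\Sigma_j^0-\Sigma_j^t=\Phi_j\Phi_{\mathcal J}^\top(\Phi_{\mathcal J}\Phi_{\mathcal J}^\top)^{-1}\Phi_{\mathcal J}\Phi_j^\top\preceq2\theta^2I.
\end{equation}
Define
\[
\tilde g_t=(\Sigma_{j_t}^{t-1})^{-1/2}\big(g_{j_t}-\mu_{j_t}^{t-1}\big).
\]
This vector is standard Gaussian conditionally on the past. If the prober stops early, extend the sequence by fresh standard vectors. Then the $\tilde g_t$ are independent, and (a) follows by induction on $t$.

For (b), fix an address $j$ and a label $y$. Follow the process $\ip{y}{\mu_j^t}$, which starts at zero, and stop it just before $g_j$ is received or when the prober stops. The decision to stop is made before the next vector is seen. So the increments are conditionally centered Gaussian, with predictable variances $y^\top(\Sigma_j^{t-1}-\Sigma_j^t)y$. By \eqref{eq:explained}, these variances sum to at most $2\theta^2m$. The final value $W$ therefore satisfies $\mathbb Ee^{\lambda W}\le e^{\lambda^2\theta^2m}$ for all $\lambda$, and
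\[
\Pr(W>\eta m/2)\le\exp\Big(-\frac{\eta^2m}{16\theta^2}\Big)=e^{-4m\Lambda}.
\]
Take a union bound over the at most $2^{m+2m\Lambda}$ pairs $(y,j)$. Except with probability $e^{-m\Lambda}$, we get $\|\mu_{j_t}^{t-1}\|_1\le\eta m/2$ for all $t$. Also, $\|\tilde g_t\|_2\le2\sqrt m$ for all $t\le q$, except with probability $qe^{-m/2}$. On these two events,
\[
\|g_{j_t}-\tilde g_t\|_1\le\|\mu_{j_t}^{t-1}\|_1+\sqrt m\,\big\|(\Sigma_{j_t}^{t-1})^{1/2}-I\big\|\,\|\tilde g_t\|_2\le\frac{\eta m}2+2\theta m\le\eta m.
\]
The two failure probabilities sum to less than $4^{-\Lambda}$.
\end{proof}

\subsection{A profitable deviation}

The next lemma is deterministic. For a joint action $x$, let $\mathcal J(x)$ be the set of addresses that appear in the expression \eqref{eq:H} at $x$ or at one of the two neighbors obtained by moving the pointer.

\begin{lemma}\label{lem:deviate}
Suppose that $\big|\|g_j\|_1/m-\nu\big|\le2\eta$ for all $j\in\mathcal J(x)$. If the stack of $x$ is final, suppose also that its certificate satisfies $S(\varnothing,\Gamma)\le L(\nu+2\eta)-1/(32\Lambda)$. Then $x$ is not a $(\kappa/2)$-equilibrium of $H$.
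\end{lemma}

\begin{proof}
Suppose that it is one. We examine the four groups of players in turn. Note that $2r\kappa\le\eta$ and $m\kappa\le\eta$. We use twice the identity
\begin{equation}\label{eq:wrong}
\ip{y}{g}=\|g\|_1-2\sum_{i:\,y_ig_i<0}|g_i|\qquad(y\in\mathcal Y,\ g\in\mathbb R^m).
\end{equation}

\emph{The players of $w$.} They affect $H$ only through $A$. By \eqref{eq:F} and \eqref{eq:H}, the coefficient of $A$ is at least $2-2r\kappa\ge1$. If $w_ig_{\star,i}<0$, flipping $w_i$ gains at least $2|g_{\star,i}|/m$, so this quantity is at most $\kappa/2$. By \eqref{eq:wrong},
\[
\nu-3\eta\le A\le\nu+2\eta.
\]
In particular, $3/4\le A\le1$.

\emph{The registers.} If $\Delta>0$, correcting one bit of $R_{u+1}$ or $R_{u-1}$ gains $\kappa A>\kappa/2$. So $\Delta=0$, and $R_{u+z}$ encodes $\mathrm{next}(s,v,z)$ for both values of $z$.

\emph{The players of $v$.} Let $j=j(s)$. If $v_ig_{j,i}<0$, flipping $v_i$ gains at least $2\eta|g_{j,i}|/m-2r\kappa$. Hence $2|g_{j,i}|/m\le3r\kappa/\eta=\eta/m$. By \eqref{eq:wrong},
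\[
\ip{v}{g_j}/m\ge\nu-3\eta.
\]

\emph{The pointer.} We claim that $F(\mathrm{next}(s,v,z),A)-F(s,A)\ge5\eta$ for some $z$. For a push, the difference is $10\eta A\ge5\eta$. For a merge that creates a certificate of height $h\ge1$, identity \eqref{eq:merge} shows that the average of the difference over $z$ is
\[
2^h\Big(\frac{\ip{v}{g_j}}m-A+10\eta A\Big)\ge2^h(-5\eta+7.5\eta)\ge5\eta.
\]
For a reset, the difference is
\[
2^L\Big(AL-10\eta A(L+1)-S(\varnothing,\Gamma)\Big)\ge2^L\Big(\frac1{32\Lambda}-25\eta L\Big)\ge\frac1{160\Lambda}\ge5\eta.
\]
This proves the claim.

Now move the pointer to $u+z$, which takes one player. The first term of \eqref{eq:H} gains at least $5\eta$, and the second is unchanged. The third has absolute value at most $\eta$ before and after the move, so it loses at most $2\eta$. The fourth loses at most $2r\kappa\le\eta$. The total gain is at least $2\eta>\kappa/2$, a contradiction.
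\end{proof}

\subsection{Completing the proof}

\emph{Parameters.} Choose $L$ with $32T\le2^L<64T$, and put $q=2m\Lambda^2(Q+3)$. By \eqref{eq:params}, we have $10^4m\Lambda^2\eta^{-2}(q+1)=O(\Lambda^{18}Q)$ and $\kappa=\Theta(\Lambda^{-21})$. So if $C$ is large enough, the hypotheses of the theorem give
\[
5\le L\le\Lambda,\qquad n\ge n_0,\qquad q\le D\le2^\Lambda,\qquad 4\Lambda2^L\epsilon\le256\Lambda T\epsilon\le\kappa/2,
\]
and Lemma~\ref{lem:rank} applies.

\emph{The kernel.} Define $f$ on $\{0,1\}^{n_0}$ by \eqref{eq:H}, with the vectors $g_j=\Phi_j\xi$ of Lemma~\ref{lem:rank}. It is linear in $\xi$, so it is a zero-mean GP of rank at most $D$. Each variable $\ip{y}{g_j}/m$ has variance at most $2/m\le1$, and $H(x)$ is a linear combination of such variables. The absolute values of the coefficients sum to at most $2^LL$ for the scores, $2\cdot2^LL$ for $A$, and $\eta$ for the remaining term. The total is at most $4\Lambda2^L$, so $k(x,x)\le1$.

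To define $f$ on $[d]^n$, ignore all but $n_0$ players and replace each action by its parity. Every bit flip is then realized by a deviation of one player, so equilibria map to equilibria. It is therefore enough to treat $\{0,1\}^{n_0}$.

\emph{The lower bound.} Take a $(Q,T)$-algorithm. Condition on its internal randomness and on the observation noise, both of which are independent of $\xi$. Simulate the algorithm by a prober that, in each round, reveals the new addresses involved in the requested evaluations. When the algorithm outputs $\hat x$, the prober uses one more round to reveal the rest of $\mathcal J(\hat x)$. It reveals at most $q$ addresses in at most $T+1\le2^{L-4}$ rounds.

By Lemma~\ref{lem:rank}(a), the same addresses are chosen in the same rounds by a prober that receives the independent vectors $\tilde g_t$ and computes the $g_{j_t}$ from them. Apply Lemma~\ref{lem:sound} to this second prober. With probability at least $1-2\cdot4^{-\Lambda}\ge1-1/D$, its conclusions hold for the vectors $\tilde g_t$, and Lemma~\ref{lem:rank}(b) holds as well.

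On this event, replacing each $\tilde g_t$ by $g_{j_t}$ changes each normalized $\ell_1$ norm by at most $\eta$. It changes the score of a certificate of height $L$ by at most $L\eta$. So $\hat x$ satisfies the hypotheses of Lemma~\ref{lem:deviate} and is not a $(\kappa/2)$-equilibrium of $H$. Since $4\Lambda2^L\epsilon\le\kappa/2$, it is not an $\epsilon$-equilibrium of $f$. \qed

\section{Proofs of Proposition~\ref{prop:upper} and the Corollaries}\label{app:rest}

We use the bound $\Pr(|Z|>t)\le e^{-t^2/2}$ for a standard Gaussian $Z$.

\paragraph{Proposition~\ref{prop:upper}.} (i) With probability at least $1-\delta$, we have $|f(x)-\mu_t(x)|\le\beta\sigma_t(x)$ for all $x$ and all $t\le T$. On this event, every neighbor $x'$ of $x_t$ satisfies
\[
f(x')\le\mu_t(x')+\beta\sigma_t(x')\le\mu_t(x_t)+\beta\sigma_t(x_t)\le f(x_t)+2\beta\sigma_t(x_t).
\]
Expanding the determinant in the definition of $\gamma_T$ by Schur complements gives $\sum_t\log(1+\sigma_t(x_t)^2/\sigma^2)\le2\gamma_T$. Since $\log(1+a)\ge a/(1+a)$, condition \eqref{eq:upper} implies $2\gamma_T\le T\log(1+\epsilon^2/(4\beta^2\sigma^2))$. Hence $\min_t2\beta\sigma_t(x_t)\le\epsilon$.

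(ii) Evaluate at most $D$ points whose feature vectors span those of all points.

(iii) With probability at least $1-\delta$, we have $|f|\le\sqrt{2\log(d^n/\delta)}$ everywhere. In each round, evaluate the current point and its neighbors. Either the current point is an $\epsilon$-equilibrium, or moving to the best neighbor gains more than $\epsilon$. \qed

\paragraph{Corollary~\ref{cor:gamma}.} Apply Theorem~\ref{thm:main} with $Q=T=\lfloor D/(C\Lambda^{18})\rfloor$ and $\epsilon=1/(D\Lambda^4)$. This gives (ii). The kernel has rank at most $D$, so $\gamma_t\le\frac D2\log(1+t/\sigma^2)=O(D\Lambda)$ for $t\le D^2$. For such horizons and $\delta=1/D$, we have $\beta^2=O(\Lambda^{12})$. Thus \eqref{eq:upper} holds at some horizon $O(D\Lambda^{13})\le D^2$, which gives (i).

For the last statement, take $T=\lfloor D/(C\Lambda^{18})\rfloor$. The right side of the displayed condition is $D^{a+a'}\Lambda^{O(1)}$, which is less than $T$ for large $D$. The proposed guarantee would then contradict (ii). \qed

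\paragraph{Corollary~\ref{cor:exp}.} Apply Theorem~\ref{thm:main} with $\Lambda=\lfloor(n/C)^{1/12}\rfloor$, $D=2^\Lambda$, $\epsilon=0$ and $Q=T=\lfloor D/(C\Lambda^{18})\rfloor$. \qed

\paragraph{Corollary~\ref{cor:batch}.} Proposition~\ref{prop:upper}(ii) gives $T^\star\le\lceil D/B\rceil$. Since $B\ge n+1$, part (iii) gives $T^\star=O(\sqrt n/\epsilon)=O(\Lambda^6/\epsilon)$. For the lower bound, let $T=\lfloor\min\{D/B,1/\epsilon\}/(C\Lambda^{22})\rfloor$. If $T\ge1$, Theorem~\ref{thm:main} with $Q=BT$ shows that $T^\star\ge T+1$. If $T=0$, the same inequality holds by definition. \qed

\paragraph{Corollary~\ref{cor:rbf}.} Take $\epsilon$, $f$ and $k(x,x')=\ip{\phi(x)}{\phi(x')}$ from Corollary~\ref{cor:gamma}. Put $M=2\sqrt n$, $t=\epsilon/(8M)$ and $\psi=t\phi$. The function $e^{t^2k}-1-t^2k$ is a kernel, since it is a power series in $k$ with nonnegative coefficients. Its diagonal is at most $t^4$. Let $G$ be a zero-mean GP with this kernel and $Z$ a standard Gaussian, with $f$, $G$ and $Z$ independent. Then
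\[
f'(x)=e^{-t^2k(x,x)/2}\big(Z+tf(x)+G(x)\big)
\]
has covariance $\exp(-\|\psi(x)-\psi(x')\|^2/2)$. An algorithm for $f'$ yields one for $f$ with the same number of evaluations, since it can draw $Z$ and $G$ itself.

Except with probability $3\cdot2^ne^{-2n}\le1/D$, the quantities $|Z|$, $|f(x)|$ and $|G(x)|/t^2$ are at most $M$ for all $x$. On this event, $|f'(x)-Z-tf(x)|\le2t^2M$ for all $x$. So at a $(t\epsilon/2)$-equilibrium of $f'$, no deviation improves $f$ by more than $\epsilon/2+4tM=\epsilon$. For large $D$ we have $t\epsilon/2=\epsilon^2/(32\sqrt n)\ge D^{-3}$. The claim now follows from Theorem~\ref{thm:main}, applied as in the proof of Corollary~\ref{cor:gamma} with $\sigma=0$. \qed

\end{document}
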